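\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem*{statement}{Problem Statement}
\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\td}{\tau^{\downarrow}}
\newcommand{\NN}{\mathcal{N}}

\begin{document}
\title{Arbitrarily Tight Isochronous Partitions\\ and Their Worst-Case Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Region-based self-triggered control relies on inner-approximations of isochronous manifolds. Those of Delimpaltadakis and Mazo are safe, but can remain conservative for every choice of their parameters. We construct closed-form approximations that satisfy the same requirements and are arbitrarily tight on a fixed time horizon. The setting is that of homogeneous systems on $\real^n$, $n\ge2$, with bounded disturbances, $\mathcal C^{1,1}$ data, and trajectories that remain in a compact set until an event. No transversality is assumed. Given a tolerance $\eps$ on the triggering threshold and a relative tolerance $\delta$ on time, the formula has $O(\eps^{-(n-1)/2}(\delta+\sqrt\eps)^{-1/2})$ terms, each describing a ball in state and time. For $\delta=0$ this is $O(\eps^{-(2n-1)/4})$. For small tolerances, we prove that this order is worst-case optimal among formulas built from convex sets, and optimal up to a logarithm among all encodings. For $n\ge3$ the lower bound holds with one smooth plant and a quadratic triggering function, when only the disturbance set varies.
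\end{abstract}

\section{Introduction}
When a feedback loop is closed over a shared network, every sample has a cost. Event-Triggered Control (ETC) reduces this cost by sampling only when a \emph{triggering function} reaches zero \cite{tabuada}, which requires the plant to be monitored continuously. Self-Triggered Control (STC) avoids the monitoring: from the latest sample, it computes a lower bound on the time to the next event. The value of an STC scheme depends on how close this bound is to the true time, and on how much the controller must store and compute to obtain it.

For linear systems, accurate STC schemes are available \cite{mazo}, including one that assigns precomputed times to regions of the state space \cite{fiter}. Reachability computations have been used to account for uncertainty \cite{gao,adimoolam}. For homogeneous nonlinear systems, Anta and Tabuada found a scaling law for inter-event times \cite{tosample} and introduced \emph{isochronous manifolds}, the level sets of the inter-event time \cite{anta}. Delimpaltadakis and Mazo \cite{dm} corrected the bounding lemma on which \cite{anta} rests. Their main result \cite[Theorem 5.3]{dm} is an explicit function $\mu(x,t)$ whose zero sets are nested inner-approximations of isochronous manifolds, and hence the boundaries of a region-based scheme. In \cite{dm2} they extended it to perturbed systems by a first-order comparison argument.

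Neither theorem bounds the gap between the approximations and the manifolds. In Section \ref{sec:iso} we give a polynomial system on which both lose a factor greater than two, whatever their parameters. It is therefore natural to ask whether the gap can be closed, and how large a formula must be to close it. The difficulty is that trajectories may graze the triggering surface. The inter-event time is then not Lipschitz, and it may be discontinuous.

The closest tools come from optimal control. Finite-horizon value functions of maximization problems are semiconvex \cite{cs}, and max-plus methods approximate them by maxima of paraboloids \cite{fm}. In dimension $n$, accuracy $\eps$ takes on the order of $\eps^{-n/2}$ paraboloids \cite{gmq}. These tools lead to a tight STC formula of that size. It is also known that the graph of a non-Lipschitz minimum time function can, under suitable hypotheses, be touched by balls \cite{cn,cmn}. We use the same paraboloids and balls. What is new is the determination of how many are needed when only the \emph{first} zero-crossing has to be located. Our contributions, under Assumption \ref{as} and on a fixed horizon, are as follows.
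\begin{itemize}
\item We construct a function $\mu$ with the four properties established in \cite[Theorem 5.3]{dm}, which in addition meets any prescribed tolerances $\eps$ on the threshold and $\delta$ on time (Theorem \ref{main}). Disturbances are allowed, and $\mathcal C^{1,1}$ regularity replaces smoothness. The resulting sampling times converge to the worst-case ETC times, capped by the horizon, at every non-zero state.
\item We give a terminating algorithm that builds $\mu$ from $O(\NN(\eps,\delta))$ balls, where
\begin{equation}\label{size}
\NN(\eps,\delta):=\eps^{-(n-1)/2}\,(\delta+\sqrt{\eps})^{-1/2}.
\end{equation}
For $\delta=0$ the exponent is $n/2-1/4$, below the exponent $n/2$ of value function approximation.
\item We prove a matching worst-case lower bound for formulas built from convex sets, and a lower bound of the same order on the number of bits stored by any scheme (Theorem \ref{lower}).
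\item For $\mathcal C^3$ non-homogeneous systems with an equilibrium at the origin and the usual relative triggering function, we cover the punctured neighbourhood of the origin that the partitions of \cite{dm} leave out (Corollary \ref{nonhom}).
\end{itemize}
In the counting argument, points are displaced along normals before being packed. This idea is due to Dudley \cite{dudley} and to Bronshtein and Ivanov \cite{bi}. The lower bound uses disjoint bumps in the manner of Kolmogorov and Tikhomirov \cite{kt}.

\section{Notation and Preliminaries}
\subsection{Notation}
The Euclidean norm is $|x|$ and the maximum norm is $\|x\|$. Throughout, $n\ge2$, $k=n-1$ and $D=\{x\in\real^n:\|x\|=1\}$. Thus $D$ is a union of $2n$ cubes of dimension $k$, called faces. A function is $\mathcal C^{1,1}$ if its first derivative is Lipschitz. We set $\inf\emptyset=+\infty$. The letter $C$ denotes positive constants that may change between occurrences but do not depend on $\eps$ or $\delta$.

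\subsection{Perturbed Event-Triggered Control Systems}
Consider a plant $\dot\zeta=f(\zeta,u,d)$ with state $\zeta\in\real^n$. The disturbance $d(\cdot)$ is measurable and takes values in a non-empty compact subset $\Delta$ of a Euclidean space. The system is \emph{unperturbed} if $\Delta$ is a point. After a sample $x$, the input is held at $u=\upsilon(x)$. With the error $e=x-\zeta$ and $\xi=(\zeta,e)$, we have
\begin{equation}\label{sys}
\dot\xi=F(\xi,d):=\begin{bmatrix}f(\zeta,\upsilon(\zeta+e),d)\\-f(\zeta,\upsilon(\zeta+e),d)\end{bmatrix},\qquad \xi(0)=(x,0).
\end{equation}
An event occurs when the triggering function $\phi(\xi)$ reaches zero.

\begin{assumption}\label{as}
The maps $F$ and $\phi$ are continuous, and:
\begin{enumerate}
\item There are $\alpha>0$ and $\theta\ge0$ such that $F(\lambda\xi,d)=\lambda^{\alpha+1}F(\xi,d)$ and $\phi(\lambda\xi)=\lambda^{\theta+1}\phi(\xi)$ for all $\lambda>0$.
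\item There is $\eps_0\in(0,\frac12]$ such that $\phi(x,0)\le-\eps_0$ for all $x\in D$.
\item There is a compact set $\Xi$ that contains every solution of \eqref{sys} with $x\in D$ until $\phi$ first vanishes along it.
\item For $\xi$ in an open neighbourhood $U$ of $\Xi$, the derivatives $\partial_\xi F$ and $\nabla\phi$ exist, are continuous, and are Lipschitz in $\xi$, uniformly in $d\in\Delta$.
\end{enumerate}
\end{assumption}
By scaling, these conditions follow from Assumption 1 of \cite{dm}. Item 4 asks for more regularity than \cite{dm2}, where only safety is proved.

\subsection{Worst-Case Inter-Event Times}
Let $v(x,t)$ be the supremum of $\phi(\xi(t))$ over all disturbances and all solutions of \eqref{sys} defined on $[0,t]$. For $x\ne0$ and $\eps\ge0$, set
\begin{equation}\label{tau}
\tau_\eps(x):=\inf\{t\ge0:\ v(x,t)\ge-\eps\|x\|^{\theta+1}\},\qquad \tau:=\tau_0.
\end{equation}
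Then $\tau$ is the worst-case inter-event time of \cite{dm2}, and the ordinary one in the unperturbed case. The time $\tau_\eps$ belongs to the same ETC scheme with a slightly stricter threshold. Rescaling solutions and disturbances gives the laws of \cite{tosample,dm2}:
\begin{equation}\label{scaling}
v(\lambda x,t)=\lambda^{\theta+1}v(x,\lambda^\alpha t),\qquad \tau_\eps(\lambda x)=\lambda^{-\alpha}\tau_\eps(x),\qquad\lambda>0.
\end{equation}

It therefore suffices to work on $D$. Multiply $F$ and $\phi$ by a smooth function of $\xi$ that has compact support in $U$ and equals one near $\Xi$. By item 3, solutions with $x\in D$ are unchanged up to the first zero of $\phi$. Hence so are the times $\tau_\eps(x)$ and the values $v(x,t)$ for $t\le\tau(x)$. In the construction below, $v$ on $D\times[0,\infty)$ refers to these truncated data, for which solutions are unique and global.

\section{Problem Statement}
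An STC scheme waits for a time $\td(x)$ after sampling $x$. It inherits the guarantees of ETC if $\td\le\tau$. Since $\tau$ may jump, we measure conservatism by comparing $\td$ with $\tau_\eps$. Fix a horizon $T>0$.

\begin{definition}[Tightness]
A function $\td$ is $(\eps,\delta)$-tight if
\begin{equation}\label{tight}
\frac{\min\{\tau_\eps(x),\,T\|x\|^{-\alpha}\}}{1+\delta}\le\td(x)\le\tau(x),\qquad\forall x\ne0.
\end{equation}
\end{definition}
The horizon plays no role if $\tau_\eps\le T$ on $D$. The tolerance $\delta$ is natural in a region-based scheme, which rounds times down to a predefined list in any case.

\begin{statement}
Given $\eps\in(0,\eps_0)$ and $\delta\in[0,1]$, find inner-approximations of the isochronous manifolds that yield an $(\eps,\delta)$-tight function $\td$, and whose description is as short as possible.
\end{statement}

\section{Isochronous Manifolds and Discretization}\label{sec:iso}
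The isochronous manifold of time $\tau_\star>0$ is $M_{\tau_\star}=\{x\neq0:\tau(x)=\tau_\star\}$. By \eqref{scaling}, it meets the ray through $x\in D$ at $(\tau(x)/\tau_\star)^{1/\alpha}x$, which we regard as a point at infinity if $\tau(x)=+\infty$. We keep the customary name, although these sets and our approximations of them may have jumps. An \emph{inner-approximation} is a set that lies, on each ray, no further from the origin than $M_{\tau_\star}$.

In \cite{dm,dm2}, the approximations have the form $\underline M_{\tau_\star}=\{x\ne0:\mu(x,\tau_\star)=0\}$, where $\mu$ is required to satisfy, for $x\ne0$,
\begin{subequations}\label{req}
\begin{align}
&\mu(x,0)<0,\label{ra}\\
&\mu(x,t)\ge v(x,t)\quad\text{for }0\le t\le\tau(x),\label{rb}\\
&\mu(\lambda x,t)=\lambda^{\theta+1}\mu(x,\lambda^\alpha t)\quad\text{for }t,\lambda>0,\label{rc}\\
&\mu(x,\cdot)\text{ has exactly one zero.}\label{rd}
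\end{align}
\end{subequations}
Given a list of times $T_1<T_2<\dots$, the controller uses the time $T_i$ on the region
\begin{equation}\label{regions}
\mathcal R_i=\{x\ne0:\ \mu(x,T_i)\le0<\mu(x,T_{i+1})\}.
\end{equation}
The functions $\mu$ constructed in those papers need not become accurate as their parameters are refined.

\medskip\noindent\emph{Example.} The functions of \cite[Theorem 5.3]{dm} and \cite[Theorem 6.2]{dm2} agree with $\phi$ at $t=0$. They are entire in $t$, and all their derivatives of positive order at $t=0$ are non-negative, so they are convex for $t\ge0$. Wherever they satisfy \eqref{rb}, they therefore lie above the tangent to $t\mapsto\phi(\xi(t))$ at $t=0$. Take
\[
\dot\zeta=-|\zeta|^2\zeta,\qquad\phi=|e|^2-\sigma^2|\zeta|^2,\qquad|x|=1.
\]
The tangent is $\sigma^2(2t-1)$, so the zero of $\mu(x,\cdot)$ is at most $1/2$, for every order and all admissible coefficients. On the other hand, $\zeta(t)=x/\sqrt{1+2t}$ gives $\tau(x)=\sigma+\sigma^2/2$, which is $1.12$ for $\sigma=0.8$.\hfill$\blacksquare$

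\section{Tight Approximations of Isochronous Manifolds}
We cover the first zero-crossings of $v$ by balls in state and time on which $v\ge-\eps$. The controller then samples no later than the first time it enters a ball. Write $Z=D\times[0,T]$.

\subsection{Supporting Paraboloids}
The balls come from the following form of the classical semiconvexity of value functions \cite{cs}. No derivative of the disturbance is needed.

\begin{lemma}\label{support}
Under Assumption \ref{as}, there is $L\ge1$ such that $v$ is $L$-Lipschitz on $Z$, the function $v(x,\cdot)$ is $L$-Lipschitz on $[0,\infty)$ for each $x\in D$, and the following holds. For every $\hat z\in Z$ and $\gamma\in(0,\frac12)$ there is a function $q(z)=\rho-\frac L2|z-c|^2$ on $\real^{n+1}$ with
\begin{equation}\label{supp}
q\le v\ \text{ on }Z,\qquad q(\hat z)\ge v(\hat z)-\gamma,\qquad|c-\hat z|\le2,
\end{equation}
whose parameters $(\rho,c)$ have $O(\log(1/\gamma))$ binary digits.
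\end{lemma}
\begin{proof}See Appendix \ref{proofs}.\end{proof}
We call such a function a \emph{$\gamma$-support} at $\hat z$.

\subsection{Constructing the Upper Bound}
From now on, $\gamma=\eps/13$.

\begin{problem}\label{prob}
Find closed balls $B_1,\dots,B_N\subset\real^{n+1}$, each meeting $Z$, such that:
\begin{itemize}
\item[(P1)] $v\ge-\eps$ on $B_j\cap Z$ for every $j$;
\item[(P2)] if $(x,t)\in Z$ and $v(x,t)\ge-\gamma$, then $(x,t')\in B_j\cap Z$ for some $j$ and some $t'\le(1+\delta)t$.
\end{itemize}
\end{problem}
Given a solution, define
\begin{align}
\vartheta(x)&:=\min\Big(\{T\}\cup\big\{t\ge0:(x,t)\in\textstyle\bigcup_jB_j\big\}\Big),&&x\in D,\label{theta}\\
\td(x)&:=\frac{\vartheta(x/\|x\|)}{(1+\delta)\|x\|^{\alpha}},&&x\ne0.\label{td}
\end{align}

\begin{theorem}\label{main}
Let Assumption \ref{as} hold, and let $T>0$, $\eps\in(0,\eps_0)$ and $\delta\in[0,1]$.
\begin{enumerate}
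\item Problem \ref{prob} has a solution with $N\le C\,\NN(\eps,\delta)$, where $C$ depends only on $n$, $T$, $L$ and $\eps_0$. Given these parameters and the tolerances, each ball is specified by $O(\log(1/\eps))$ bits.
\item For any solution, with centres $(c_j^x,c_j^t)$ and radii $r_j$,
\begin{equation}\label{closed}
\vartheta(x)=\min\Big\{T,\ \min_{j:\,|x-c_j^x|\le r_j}\Big(c_j^t-\sqrt{r_j^2-|x-c_j^x|^2}\Big)\Big\},
\end{equation}
and $\td$ is positive and $(\eps,\delta)$-tight.
\item For any solution, the function
\begin{equation}\label{mu}
\mu(x,t):=\|x\|^{\theta+1+\alpha}\max\Big\{\frac{\gamma}{T}\big(t-\td(x)\big),\ L\big(t-\td(x)\big)\Big\}
\end{equation}
satisfies \eqref{req}. The sets $\underline M_{\tau_\star}$ are inner-approximations of $M_{\tau_\star}$, meet every ray exactly once, and move strictly towards the origin as $\tau_\star$ grows.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{proofs}.\end{proof}

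Evaluating \eqref{closed} takes $O(nN)$ elementary operations and no integration. The regions \eqref{regions} are $\mathcal R_i=\{T_i\le\td<T_{i+1}\}$. If $T_{i+1}\le(1+\delta)T_i$, the time assigned on $\mathcal R_i$ satisfies \eqref{tight} with $(1+\delta)^2$ in place of $1+\delta$.

\begin{corollary}\label{conv}
In the setting of Theorem \ref{main}, $\td(x)\to\min\{\tau(x),T\|x\|^{-\alpha}\}$ for every $x\ne0$ as $(\eps,\delta)\to0$. In particular, if $\tau\le T$ on $D$, then $\underline M_{\tau_\star}$ converges to $M_{\tau_\star}$ on every ray.
\end{corollary}
\begin{proof}
Let $x\in D$. As $\eps\downarrow0$, $\tau_\eps(x)$ increases to some $t\le\tau(x)$. If $t$ is finite, continuity gives $v(x,t)\ge0$. Thus $t=\tau(x)$ in all cases. The claim follows from \eqref{tight}, $\vartheta\le T$ and scaling.
\end{proof}

In the absence of grazing, fewer balls suffice and the convergence is uniform.

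\begin{corollary}\label{transversal}
Let Assumption \ref{as} hold. Suppose that, on $D$, $\tau\le T$ and $\tau-\tau_a\le Ka$ for some $K>0$ and all sufficiently small $a>0$. Then, for $\delta=0$ and small $\eps$, Problem \ref{prob} has a solution with $N\le C\eps^{-(n-1)/2}$ and $(1-C\eps)\tau\le\td\le\tau$ on $\real^n\setminus\{0\}$. Here $C$ also depends on $K$.
\end{corollary}
\begin{proof}See Appendix \ref{proofs}.\end{proof}

\section{An Algorithm that Selects the Balls}\label{alg}
Put $\Lambda=L(2+\operatorname{diam}Z)$. On $Z$, the function $v$ and all $\gamma$-supports are $\Lambda$-Lipschitz. Choose a finite set $\hat D\subset D$ such that every point of $D$ is within Euclidean distance $\gamma/\Lambda$ of $\hat D$. Choose also a finite grid in $[0,T]$ that contains both endpoints and has spacing at most $\gamma/\Lambda$.
\begin{enumerate}
\item \emph{Find candidates.} For each $\hat x\in\hat D$, run through the grid times $\hat t$ in increasing order, computing a $\gamma$-support $q$ at $(\hat x,\hat t)$. At the first time for which $q(\hat x,\hat t)\ge-4\gamma$, if there is one, record the candidate $(\hat x,\hat t,q)$ and pass to the next $\hat x$.
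\item \emph{Sort them.} If $\delta\le\sqrt\eps$, list the candidates by non-decreasing $\hat t$. Otherwise, group them by the slot $[(1+\delta)^l,(1+\delta)^{l+1})$, $l\in\mathbb Z$, that contains $\hat t$. List the slots in increasing order, and the candidates within a slot by \emph{non-increasing} $\hat t$.
\item \emph{Prune.} Go through the list once. Keep $(\hat x,\hat t,q)$ if and only if every previously kept candidate $(x_i,t_i,q_i)$ satisfies
\begin{equation}\label{keep}
q_i(\hat x,t_i)<-12\gamma\qquad\text{and}\qquad q_i(\hat x,\hat t)<-12\gamma.
\end{equation}
Return the balls $B_i=\{z\in\real^{n+1}:q_i(z)\ge-\eps\}$ of the kept candidates.
\end{enumerate}

\begin{proposition}\label{algprop}
In the setting of Theorem \ref{main}, the returned balls solve Problem \ref{prob}. Their number is at most $C\,\NN(\eps,\delta)$, where $C$ depends only on $n$, $T$, $L$ and $\eps_0$.
\end{proposition}
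\begin{proof}See Appendix \ref{proofs}.\end{proof}

The proof balances two estimates. Steep supports are few, because each has a long tube that is disjoint from the tubes of the other supports (of the same slot, if slots are used). Flat supports are few, because each must cover a state that no earlier support has covered. The second estimate is where we use that only the first crossing matters.

\begin{remark}
A $\gamma$-support can be found by integrating \eqref{sys} and its variational equation, to finite accuracy, for finitely many piecewise constant disturbances. This is shown in the proof of Lemma \ref{support}. The search is exhaustive and can be very expensive. Our bounds concern the formula used online, and not the offline effort.
\end{remark}

\section{Lower Bounds}
Formulas \eqref{theta}--\eqref{td} make sense for arbitrary closed sets $B_j$. With convex sets, they include lookup tables on polytopic partitions of the faces of $D$. The next theorem shows that this additional freedom does not improve the order \eqref{size}.

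\begin{theorem}\label{lower}
Fix $n\ge2$, $\alpha>0$ and $T\ge4$. There is $c_*>0$ such that, for all $\eps\in(0,c_*]$ and $\delta\in[0,c_*]$, some finite family of systems has the following properties. Its members satisfy Assumption \ref{as}, with common constants $L$ and $\eps_0$ that do not depend on $\eps$ or $\delta$. Moreover:
\begin{enumerate}
\item Any set of functions that contains an $(\eps,\delta)$-tight function for each member has at least $2^{c_*\NN(\eps,\delta)}$ elements.
\item For one member, every $(\eps,\delta)$-tight function of the form \eqref{theta}--\eqref{td}, with closed convex sets $B_1,\dots,B_N$, has $N\ge c_*\NN(\eps,\delta)$.
\end{enumerate}
The family can be chosen in either of two ways. In both, $F$ is a single vector field independent of $\eps$ and $\delta$, and $F$ and $\phi$ are $\mathcal C^\infty$ where $\zeta+e\ne0$.
\begin{itemize}
\item[(A)] The systems are unperturbed, and only $\phi$ varies.
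\item[(B)] If $n\ge3$: $\phi=|e|^2-\frac14|\zeta|^2$, the field $F$ is affine in $d$, and only the compact convex set $\Delta\subset\real^{n+1}$ varies.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{proofs}.\end{proof}

By item 1, a fixed decoder needs on the order of $\NN(\eps,\delta)$ system-dependent bits in the worst case, however much it computes online. Theorem \ref{main} uses $O(\NN(\eps,\delta)\log(1/\eps))$ bits. Case (B) shows that further smoothness does not help when arbitrary convex disturbance sets are allowed.

\begin{remark}
In \cite{dm}, the number of regions is independent of $n$, and the same is true here. Theorem \ref{lower} shows that, once tightness is required, the dimension reappears in the description of the regions. This is a worst-case statement; a particular system may admit a much shorter formula.
\end{remark}

\section{Conclusion and Future Work}
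Under Assumption \ref{as} and on a fixed horizon, isochronous partitions can be made arbitrarily tight in the presence of disturbances and grazing. The worst-case number of convex pieces needed has order \eqref{size}. We have not removed the logarithmic gap between the two bounds on bits. We also do not determine the optimal order for unperturbed systems with uniform bounds on derivatives above the second, to which our lower bound does not apply. Efficient computation of the supports is a further question.

\appendix
\section*{Appendix}
\section{A Packing Lemma}
\begin{lemma}\label{pack}
Let $\nu\ge1$, let $Y\subset\real^\nu$ be bounded, and let $0<h\le1$. Consider points $u_1,\dots,u_N\in Y$ and vectors $p_1,\dots,p_N\in\real^\nu$ with $|p_i|\le2$. Put
\[
P_i(u)=p_i\cdot(u-u_i)-\tfrac12|u-u_i|^2,
\]
and assume that $P_i(u_j)\le-h^2$ whenever $i<j$. With $C$ depending only on $\nu$ and $\operatorname{diam}Y$:
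\begin{itemize}
\item[(a)] $\#\{i:|p_i|\le G\}\le CGh^{-\nu-1}$ for every $G\ge h$.
\item[(b)] If also $P_j(u_i)\le h^2/4$ whenever $i<j$, then $\sum_i|p_i|\le Ch^{1-\nu}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $U_i$ be the open $h/4$-neighbourhood of the segment $\{u_i+\lambda p_i:\frac14\le\lambda\le\frac12\}$, and put $R_i=|p_i|+h$. The tube $U_i$ consists of a cylinder and two half-balls, so
\begin{equation}\label{vol}
\operatorname{vol}U_i\ge C^{-1}h^{\nu-1}R_i.
\end{equation}
Every $u\in U_i$ satisfies $|u-u_i|\le R_i/2$. Hence all tubes lie in the $2$-neighbourhood $Y'$ of $Y$.

(a) Let $i<j$ and $w=u_j-u_i$, so that $p_i\cdot w\le\frac12|w|^2-h^2$. Write $u\in U_i$ as $u_i+\lambda p_i+a$ with $\lambda\in[\frac14,\frac12]$ and $|a|<h/4$. Then
\begin{align*}
|u-u_j|^2-|u-u_i|^2&=|w|^2-2\lambda\,p_i\cdot w-2a\cdot w\\
&\ge\tfrac12|w|^2+\tfrac12h^2-\tfrac12h|w|\ \ge\ \tfrac38h^2.
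\end{align*}
Define
\[
A_i=\Big\{(u,r)\in U_i\times\real:\ |u-u_i|<r<|u-u_i|+\frac{h^2}{4R_i}\Big\}.
\]
For $(u,r)\in A_i$ we have $r^2-|u-u_i|^2<\frac14h^2+\frac1{16}h^2<\frac38h^2$. Thus the open ball with centre $u$ and radius $r$ contains $u_i$ and no $u_j$ with $j>i$. The pair $(u,r)$ therefore determines $i$, and the sets $A_i$ are disjoint. By \eqref{vol}, each has volume at least $C^{-1}h^{\nu+1}$. If $|p_i|\le G$, then $A_i\subset Y'\times[0,2G]$. Comparing volumes proves (a).

(b) With $w$ as above, we now also have $-p_j\cdot w\le\frac12|w|^2+\frac14h^2$. For $\lambda,\lambda'\in[\frac14,\frac12]$,
\begin{align*}
(w+\lambda'p_j-\lambda p_i)\cdot w&\ge\Big(1-\frac{\lambda+\lambda'}2\Big)|w|^2+\Big(\lambda-\frac{\lambda'}4\Big)h^2\\
&\ge\tfrac12|w|^2+\tfrac18h^2\ \ge\ \tfrac12h|w|.
\end{align*}
Since $P_i(u_j)<0$, we have $w\ne0$. The segments of $i$ and $j$ are therefore at distance at least $h/2$, and the tubes are disjoint. Summing \eqref{vol} proves (b).
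\end{proof}

\section{Technical Proofs}\label{proofs}
\begin{proof}[\textbf{Proof of Lemma \ref{support}}]
For a measurable $\omega:[0,1]\to\Delta$, let $g_\omega(x,t)=\phi(\eta(1))$, where
\[
\eta'(s)=tF(\eta(s),\omega(s)),\qquad\eta(0)=(x,0).
\]
Rescaling time shows that $v=\sup_\omega g_\omega$. Regard $t$ as a state with $t'=0$. For the truncated data, the resulting vector field has a Jacobian that is bounded and Lipschitz on $\real^{2n}\times[0,T]$, uniformly in $s$ and $\omega$. By the variational equation and Gr\"onwall's inequality, so does its time-one map. Hence there is $L\ge1$, independent of $\omega$, such that $\nabla g_\omega$ is bounded by $L$ and $L$-Lipschitz on $\real^n\times[0,T]$. Increase $L$ so that $|\nabla\phi\cdot F|\le L$ everywhere. Both Lipschitz claims follow by taking suprema.

Choose $\omega$ with $g_\omega(\hat z)\ge v(\hat z)-\gamma/2$, and put
\[
q^0(z)=g_\omega(\hat z)+\nabla g_\omega(\hat z)\cdot(z-\hat z)-\tfrac L2|z-\hat z|^2.
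\]
Then $q^0\le g_\omega\le v$ on $Z$, and the centre of $q^0$ is within distance $1$ of $\hat z$. Rounding the parameters of $q^0-\gamma/4$ to $O(\log(1/\gamma))$ binary digits gives a function $q$ with $q^0-\gamma/2\le q\le q^0$ on $Z$ and $|c-\hat z|\le2$. This proves \eqref{supp}.

Finally, $\omega$ may be sought in a finite set. Given an integer $M$, take a finite $\Delta'\subset\Delta$ such that each $F(\cdot,d)$ is uniformly within $1/M$ of some $F(\cdot,d')$ with $d'\in\Delta'$. Replace the values of $\omega$ accordingly. On each of $M$ equal subintervals of $[0,1]$, rearrange these values in a fixed order, and round the switching times to multiples of $1/(M^2\#\Delta')$. For a frozen state, the integral of the vector field over the subinterval changes by $O(M^{-2})$. Freezing the state also costs $O(M^{-2})$. By Gr\"onwall's inequality, $g_\omega$ changes by $O(1/M)$, and only finitely many signals arise.
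\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{algprop}}]
Every candidate $(\hat x,\hat t,q)$ satisfies
\begin{equation}\label{cand}
\hat t\ge t_*:=\frac{\eps_0}{2L},\qquad v(\hat x,t)<-2\gamma\quad\text{for all }t\in[0,\hat t].
\end{equation}
The first claim holds because $v(\hat x,0)\le-\eps_0$ and $v(\hat x,\hat t)\ge-4\gamma>-\eps_0/2$. For the second, \eqref{supp} gives $v(\hat x,\cdot)<-3\gamma$ at all grid times before $\hat t$, and every $t\in[0,\hat t]$ is within $\gamma/\Lambda$ of such a time.

\emph{Feasibility.} Each $B_i$ contains $(x_i,t_i)\in Z$, and (P1) follows from $q_i\le v$. For (P2), let $(x,t)\in Z$ with $v(x,t)\ge-\gamma$. Let $\hat x\in\hat D$ be nearest to $x$, and let $t^-$ be the largest grid time not exceeding $t$. Then $v(\hat x,t^-)\ge-3\gamma$, so any $\gamma$-support at $(\hat x,t^-)$ has value at least $-4\gamma$ there. Thus $\hat x$ has a candidate with $\hat t\le t$.

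There are a kept candidate $i$ and a time $t'\in[0,T]$ with $t'\le(1+\delta)\hat t$ and $q_i(\hat x,t')\ge-12\gamma$. Indeed, if the candidate of $\hat x$ is kept, take that candidate and $t'=\hat t$. Otherwise \eqref{keep} fails for some earlier $i$, and both orderings in Step 2 ensure $t_i\le(1+\delta)\hat t$. It follows that $q_i(x,t')\ge-13\gamma=-\eps$, which is (P2).

\emph{Counting.} It suffices to count the kept candidates with $x_i$ in one face of $D$. Number them in the order in which they were kept. Use coordinates $y\in[-1,1]^k$ on the face, and write $z=(y,t)$ and $z_i=(y_i,t_i)$. In these coordinates,
\[
q_i(z)=q_i(z_i)+LP_i(z),\qquad P_i(z)=p_i\cdot(z-z_i)-\tfrac12|z-z_i|^2,
\]
where $p_i\in\real^{k+1}$ and $|p_i|\le2$ by \eqref{supp}. Let $\bar p_i$ be the $y$-part of $p_i$, and put $h^2=8\gamma/L$. Since $q_i(z_i)\ge-4\gamma$,
\begin{equation}\label{imp}
q_i(z)<-12\gamma\implies P_i(z)\le-h^2,\qquad q_i(z)<-2\gamma\implies P_i(z)\le h^2/4.
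\end{equation}
For $i<j$, the first inequality in \eqref{keep} gives $P_i(y_j,t_i)\le-h^2$. Lemma \ref{pack}(a), applied to the pairs $(y_i,\bar p_i)$ with $\nu=k$, yields
\begin{equation}\label{flat}
\#\{i:|\bar p_i|\le G\}\le CGh^{-k-1},\qquad G\ge h.
\end{equation}

For $i<j$, the second inequality in \eqref{keep} gives $P_i(z_j)\le-h^2$. Also $q_j(z_i)\le v(z_i)<-2\gamma$ by \eqref{cand}, so $P_j(z_i)\le h^2/4$. Lemma \ref{pack}(b), applied to $(z_i,p_i)$ with $\nu=k+1$, yields
\begin{equation}\label{steep}
\sum_i|p_i|\le Ch^{-k}.
\end{equation}

If $\delta>\sqrt\eps$, we use the slots instead. For $i<j$ in the same slot we have $t_j\le t_i$, so $q_j(y_i,t_j)\le v(x_i,t_j)<-2\gamma$ by \eqref{cand}. By \eqref{imp}, Lemma \ref{pack}(b) applies to the pairs $(y_i,\bar p_i)$ of this slot, with $\nu=k$. At most $C/\delta$ slots meet $[t_*,T]$. Hence $\sum_i|\bar p_i|\le Ch^{1-k}/\delta$.

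Put $b=\max\{\delta,\sqrt\eps\}\le1$. As $h$ is a constant multiple of $\sqrt\eps$, in both cases $\sum_i|\bar p_i|\le Ch^{1-k}/b$. Together with \eqref{flat}, this bounds the number of kept candidates in the face by
\[
CGh^{-k-1}+\frac{Ch^{1-k}}{bG}.
\]
The choice $G=h/\sqrt b\ge h$ gives $Ch^{-k}b^{-1/2}\le C\,\NN(\eps,\delta)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Item 1 follows from Proposition \ref{algprop} and Lemma \ref{support}.

For item 2, let $x\in D$. The set $\{t\in\real:(x,t)\in B_j\}$ is empty if $|x-c_j^x|>r_j$. Otherwise it is the interval with endpoints $c_j^t\pm(r_j^2-|x-c_j^x|^2)^{1/2}$. It does not contain $0$, by (P1) and $v(x,0)<-\eps$. Since $B_j$ meets $Z$, one of these intervals lies in $(0,\infty)$. They have a common midpoint, so all of them do. This proves \eqref{closed}.

By (P1), $\vartheta(x)\ge\min\{\tau_\eps(x),T\}>0$. If $0\le t<\td(x)$ and $v(x,t)\ge-\gamma$, then (P2) would give $\vartheta(x)\le(1+\delta)t<\vartheta(x)$. By continuity, therefore,
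\begin{equation}\label{margin}
v(x,t)\le-\gamma\qquad\text{for }0\le t\le\td(x).
\end{equation}
Thus \eqref{tight} holds on $D$, and everywhere by \eqref{scaling}.

For item 3, note that $\mu(x,t)$ has the sign of $t-\td(x)$. This gives \eqref{ra} and \eqref{rd}. Property \eqref{rc} follows from $\td(\lambda x)=\lambda^{-\alpha}\td(x)$. By scaling, it suffices to check \eqref{rb} for $x\in D$. If $t\le\td(x)$, then $\td(x)\le T$ and \eqref{margin} give $\mu(x,t)\ge-\gamma\ge v(x,t)$. If $t\ge\td(x)$, then
\[
v(x,t)\le-\gamma+L\big(t-\td(x)\big)\le\mu(x,t).
\]
Finally, $\underline M_{\tau_\star}=\{\td=\tau_\star\}$ meets the ray through $x\in D$ exactly at $(\td(x)/\tau_\star)^{1/\alpha}x$. Since $\td\le\tau$, the remaining claims follow.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{transversal}}]
Use the balls of Section \ref{alg}. On $D$ we have $\td\ge\tau_\eps\ge\tau-K\eps$ and $\tau\ge\eps_0/L$, which gives the relative error bound.

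Let $s=\sqrt\eps$, so that $s\le t_*$ for small $\eps$. By \eqref{cand}, a kept candidate has $t_i-s<\tau(x_i)-s\le\tau_{s/K}(x_i)$. In the notation of the proof of Proposition \ref{algprop},
\[
-s/K>v(x_i,t_i-s)\ge q_i(x_i,t_i-s)\ge-4\gamma-L|p_i|s-\tfrac12Ls^2.
\]
Hence $|p_i|\ge1/(2KL)$ for small $\eps$, and \eqref{steep} gives $N\le Ch^{-k}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
We construct functions $g_\Sigma$, show that their first crossings are hard to describe, and then realize them by systems.

\emph{Step 1: the functions.} Fix a smooth $4$-periodic function $S$ with $S(u)=u$ on $[1,3]$. Fix a smooth function $\psi(y,t)$ supported in $(-1,1)^{k+1}$, with $0\le\psi\le1=\psi(0)$ and $|\partial_t\psi|\le2$. Let $\beta\in(0,1]$ be a constant, independent of $\eps$ and $\delta$, to be chosen in Step 3. Put
\[
h=2\sqrt{\eps/\beta},\qquad b=h+16\delta,\qquad\ell=h\sqrt{2/b}.
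\]
Since $\ell^2\le2h$, for small $c_*$ we have $b\le1$, $h\le\ell\le\frac12$, $\delta\le\frac14$ and $\eps<\frac5{128}$.

Let $\{(y_i,t_i)\}_{i\in I}$ be the set of all $(y,t)\in[0,1]^k\times[1,2]$, $y=(y^1,\dots,y^k)$, such that
\[
t\in1+4b\mathbb Z,\qquad y^1=\ell(4m+t)\text{ for some }m\in\mathbb Z,\qquad y^2,\dots,y^k\in4h\mathbb Z.
\]
Their number satisfies
\begin{equation}\label{count}
\#I\ge C^{-1}b^{-1}\ell^{-1}h^{1-k}\ge C^{-1}\NN(\eps,\delta).
\end{equation}
The closed boxes $Q_i=\{\|y-y_i\|\le h,\ |t-t_i|\le b\}$ are pairwise disjoint. For $\Sigma\subseteq I$, define
\[
g_\Sigma(y,t)=\frac{8\eps}{b}\Big(t-S\big(y^1/\ell\big)\Big)-4\eps+4\eps\sum_{i\in\Sigma}\psi\Big(\frac{y-y_i}{h},\frac{t-t_i}{b}\Big).
\]
We have $8\eps/b=\beta\ell^2$, $4\eps=\beta h^2$ and $h\le b$. Hence $g_\Sigma$ and its derivatives up to order two are bounded by $C\beta$ on $\real^k\times[-1,3]$, with $C$ independent of $\beta$. Moreover,
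\begin{equation}\label{gprop}
0\le\partial_tg_\Sigma\le\frac{16\eps}{b},\qquad
g_\Sigma(y_i,t_i)=\begin{cases}0,&i\in\Sigma,\\-4\eps,&i\notin\Sigma,\end{cases}
\qquad\delta t_i\le\frac b8.
\end{equation}
In Step 3 we construct, for each $\Sigma$, a system such that, for $y\in[0,1]^k$, $x=(y,1)\in D$ and $t\in[0,\frac52]$,
\begin{subequations}\label{real}
\begin{align}
g_\Sigma(y,t)\ge0\text{ and }t\ge1&\implies\tau(x)\le t,\label{R1}\\
g_\Sigma(y,t)<-\eps&\implies\tau_\eps(x)>t.\label{R2}
\end{align}
\end{subequations}

\emph{Step 2: the lower bounds.} Let $\td$ be $(\eps,\delta)$-tight for the system of $\Sigma$, and put $x_i=(y_i,1)$. If $i\in\Sigma$, then $\td(x_i)\le t_i$ by \eqref{R1}. If $i\notin\Sigma$, then \eqref{gprop} gives $g_\Sigma(y_i,(1+\delta)t_i)\le-2\eps$. Since $(1+\delta)t_i\le\frac52<T$, \eqref{R2} and \eqref{tight} give $\td(x_i)>t_i$. So $\td$ determines $\Sigma$, and item 1 follows from \eqref{count}.

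For item 2, take $\Sigma=I$, and let $\td$ be a tight function of the stated form. Identify $((y,1),t)$ with $(y,t)$. Tightness gives $\vartheta\ge\min\{\tau_\eps,T\}$, so \eqref{R2} implies
\begin{equation}\label{inside}
g_I\ge-\eps\quad\text{on }B_j\cap\big([0,1]^k\times[0,\tfrac52]\big),\quad\text{for every }j.
\end{equation}
Also $\vartheta(x_i)\le(1+\delta)t_i\le\frac52$. Hence $z_i'=(y_i,\vartheta(x_i))$ lies in some $B_j$. From $\vartheta(x_i)\le t_i+b/8$ we get $g_\emptyset(z_i')\le-3\eps$. From \eqref{inside} and
\begin{equation}\label{gup}
g_I(y,t)\le\frac{8\eps}b\big(t-S(y^1/\ell)\big)
\end{equation}
we get $\vartheta(x_i)\ge t_i-b/8$. Thus $z_i'\in Q_i$.

Suppose that one $B_j$ contains two of the points $z_i'$, and hence the segment between them.
\begin{itemize}
\item If their integers $m$ differ, the segment contains a point with $S(y^1/\ell)=3$. There $g_I\le-4\eps/b<-\eps$ by \eqref{gup}.
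\item If their integers $m$ agree, $g_\emptyset$ is affine on the segment, and so is at most $-3\eps$ on it. The segment is connected and meets two of the finitely many disjoint closed boxes $Q_i$. It therefore contains a point outside all of them. There $g_I=g_\emptyset<-\eps$.
\end{itemize}
Both cases contradict \eqref{inside}. Thus $N\ge\#I$.

\emph{Step 3: the systems.} Take $\upsilon(x)=x$, so that $\dot e=-\dot\zeta$ may be any function of $x=\zeta+e$, $e$ and $d$. Let $\varrho$ be a smooth positive function on $\real^n\setminus\{0\}$ with $\varrho(\lambda x)=\lambda\varrho(x)$ for $\lambda>0$ and $\varrho=1$ on $[0,1]^k\times\{1\}$. Such a function is obtained by interpolating between $x^n$ and $|x|$ with a cutoff on the sphere; here $x^n$ is the last coordinate of $x$. Put
\[
s=\frac{12\,e\cdot x}{|x|^2},\qquad y=\frac{(x^1,\dots,x^{k})}{x^n}\quad(x^n>0),\qquad\kappa(s)=\frac14\Big(1-\frac s{12}\Big)^2-\Big(\frac s{12}\Big)^2.
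\]
Then $\kappa\ge\frac5{64}$ on $[-1,3]$ and $\kappa(4)=0$. Let $\chi(y,s)$ be smooth, with values in $[0,1]$ and compact support in $(-1,2)^k\times(\frac12,3)$, and equal to one on $[0,1]^k\times[1,\frac52]$. Below, terms with compact support in $y$ are extended by zero to $x^n\le0$. The vector fields are extended by zero to $x=0$, where they are continuous.

\emph{Case (A).} Take $\beta=1$ and
\[
\dot e=\tfrac1{12}\varrho(x)^\alpha x,\qquad\phi=|e|^2-\tfrac14|\zeta|^2+|x|^2\chi(y,s)\big(g_\Sigma(y,s)+\kappa(s)\big).
\]
Along solutions, $x$ is constant, $s=\varrho(x)^\alpha t$ and $e=sx/12$. Hence
\[
\phi=|x|^2\big(\chi g_\Sigma-(1-\chi)\kappa\big).
\]
An event occurs by $s=4$ at the latest. So Assumption \ref{as} holds with $\theta=1$, $\eps_0=\frac14$ and a common compact set $\Xi\subset\{\|\zeta+e\|=1\}$. The bounds on $g_\Sigma$ give a common $L$. For $x=(y,1)$ with $y\in[0,1]^k$, we have $s=t$ and $|x|\ge1$. Thus \eqref{R1} is immediate. Property \eqref{R2} follows because $g_\Sigma$ is non-decreasing in $t$ and $\kappa>\eps$.

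\emph{Case (B).} On $\{x^n>0\}$, choose smooth orthonormal fields $E_1(x),E_2(x)$ that are orthogonal to $x$ and constant on rays. Applying Gram--Schmidt to $x$ and the first two coordinate vectors provides them, since $n\ge3$. Put $\eta_r=e\cdot E_r(x)/|x|$ for $r=1,2$, and consider
\begin{equation}\label{plant}
\dot e=\varrho(x)^\alpha\Big(\frac x{12}+|x|\big(W_1E_1(x)+W_2E_2(x)\big)\Big).
\end{equation}
Here $W=W(y,s,\eta,d)\in\real^2$ is smooth, affine in $d$ and compactly supported in $(y,s,\eta)$. Along solutions,
\[
s=\varrho(x)^\alpha t,\qquad\frac{d\eta}{ds}=W,\qquad\phi=|e|^2-\tfrac14|\zeta|^2=|x|^2\big(\tfrac34|\eta|^2-\kappa(s)\big),
\]
with $\eta=0$ if $x^n\le0$. Again an event occurs by $s=4$, and $W$ is bounded for bounded $d$. Hence Assumption \ref{as} holds with common $\Xi$, $L$ and $\eps_0$ for all compact sets $\Delta$ in the unit ball.

To define $W$, write $z=(y,s)\in(-1,2)^k\times(-1,3)$. For a constant $\beta_1>0$ and $w\in\real^2$, put
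\begin{align*}
J(z,w)&=w_1+sw_2-\beta_1|z|^2,\\
\Gamma(z,w)&=\sqrt{\tfrac43\big(\kappa(s)+J(z,w)\big)-w_2^2},\\
H(z,w)&=\big(\Gamma(z,w)-(1-\chi(z))\Gamma(z,0),\ w_2\big).
\end{align*}
Fix $w_*>0$ so small that, whenever $\beta_1\le w_*$ and $|w|<2w_*$, the radicand is positive and
\begin{equation}\label{small}
\tfrac34\Big(\big(\Gamma(z,w)-\Gamma(z,0)\big)^2+w_2^2\Big)\le\tfrac12\kappa(s).
\end{equation}
Since $\partial_{w_1}\Gamma>0$, the map $(z,w)\mapsto(z,H(z,w))$ is a diffeomorphism onto an open set. Write $d=(d_0,d_y,d_s)\in\real\times\real^k\times\real$. At the point $(z,\eta)=(z,H(z,w))$, set
\[
W=\partial_sH+\partial_wH\;\chi_0(s)\begin{bmatrix}d_0+d_y\cdot y\\d_s\end{bmatrix},
\]
where $\chi_0\ge0$ is smooth, is supported in $(0,\frac12)$ and has integral one. Let $Y=[0,1]^k\times[0,\frac52]$. Multiply $W$ by a smooth cutoff that has compact support in the open set and equals one on the image of $Y\times\{|w|\le w_*\}$, and extend by zero.

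Let $\Phi(z)=g_\Sigma(z)+\beta_1|z|^2$, and define the compact convex set
\[
\Delta_\Sigma=\operatorname{conv}\big\{\big(\Phi(z)-\nabla\Phi(z)\cdot z,\ \nabla\Phi(z)\big):z\in Y\big\}\subset\real^{n+1}.
\]
Take $\beta$ to be a sufficiently small fixed multiple of $\beta_1$. Then $\Phi$ is convex on $Y$, and $|d|\le C\beta_1$ on $\Delta_\Sigma$. Now fix $\beta_1\le w_*$ so small that $|d|\le1$ and $|(d_0+d_y\cdot y,d_s)|\le w_*$ for all $d\in\Delta_\Sigma$ and $y\in[0,1]^k$. These choices do not depend on $\eps$, $\delta$ or $\Sigma$, and therefore neither does \eqref{plant}. A differentiable convex function is the maximum of its tangent planes, so
\begin{equation}\label{tangent}
\max_{d\in\Delta_\Sigma}(d_0+d_y\cdot y+d_ss)-\beta_1|z|^2=g_\Sigma(z),\qquad z\in Y.
\end{equation}

Let $x=(y,1)$ and $(y,t)\in Y$. Then $s=t$, and by construction the solution is $\eta(t)=H((y,t),w(t))$, where
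\[
w(t)=\int_0^t\chi_0(r)\big(d_0(r)+d_y(r)\cdot y,\ d_s(r)\big)\,dr,\qquad|w(t)|\le w_*.
\]
The vector $H(z,w)$ is the convex combination of $(\Gamma(z,w),w_2)$ and $(\Gamma(z,w)-\Gamma(z,0),w_2)$ with weights $\chi$ and $1-\chi$. Convexity of $|\cdot|^2$ and \eqref{small} give
\[
\phi\le|x|^2\big(\chi J-\tfrac12(1-\chi)\kappa\big),\qquad\text{with equality where }\chi=1.
\]
Where $\chi>0$ we have $t>\frac12$. There $J=\bar d_0+\bar d_y\cdot y+\bar d_st-\beta_1|(y,t)|^2$, with $\bar d=\int\chi_0(r)d(r)\,dr$. This average lies in $\Delta_\Sigma$ by convexity, and constant disturbances produce every point of $\Delta_\Sigma$. By \eqref{tangent},
\[
v(x,t)\le|x|^2\big(\chi g_\Sigma-\tfrac12(1-\chi)\kappa\big),\qquad\text{with equality where }\chi=1.
\]
Since $\kappa/2>\eps$, properties \eqref{real} follow as in case (A).
\end{proof}

\section{Non-Homogeneous Systems}
The construction of $\vartheta$ on $D$ does not use homogeneity. It uses items 2--4 of Assumption \ref{as}, and the fact that $D$ is a finite union of axis-parallel boxes of dimension $k\ge1$. For any such set, the same proofs give $O(\eps^{-k/2}(\delta+\sqrt\eps)^{-1/2})$ balls and
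\begin{equation}\label{general}
\min\big\{T,\ \inf\{t\ge0:v(x,t)\ge-\eps\}\big\}\le\vartheta(x)\le(1+\delta)\tau(x),\qquad x\in D.
\end{equation}
In particular, one may take $D=[-R,R]^n$ and $k=n$ whenever items 2--4 hold on that cube.

For a relative triggering function, item 2 fails at the origin. In that situation, the partitions of \cite[Appendix D]{dm} omit a neighbourhood of the origin, which has to be treated separately. Passing to polar coordinates removes this omission.

\begin{corollary}\label{nonhom}
Suppose that $F$ and its $\xi$-derivatives up to order three are continuous on $\real^{2n}\times\Delta$, and that $F(0,d)=0$ for all $d\in\Delta$. Let $\phi=|e|^2-\sigma^2|\zeta|^2$ with $0<\sigma<1$, and define $\tau_\eps$ by \eqref{tau} with $\theta=1$. Fix $R,T>0$. For $\eps\in(0,\sigma^2/2)$ and $\delta\in[0,1]$, there is a function $\td$, built from $O(\eps^{-n/2}(\delta+\sqrt\eps)^{-1/2})$ balls, that is bounded below by a positive constant and satisfies
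\[
\frac{\min\{\tau_\eps(x),T\}}{1+\delta}\le\td(x)\le\tau(x),\qquad0<\|x\|\le R.
\]
\end{corollary}
\begin{proof}
Put $r=\|x\|$ and $\tilde\xi=\xi/r$. Then $\phi(\xi)=r^2\phi(\tilde\xi)$ and
\[
\dot{\tilde\xi}=\int_0^1\partial_\xi F(sr\tilde\xi,d)\,\tilde\xi\,ds,\qquad\dot r=0.
\]
The right-hand side has continuous derivatives up to order two in $(\tilde\xi,r)$, including at $r=0$. Adding an identically zero error for $r$ gives a system of the form \eqref{sys}. Take its initial states in $\{\|\tilde x\|=1\}\times[0,R]$, a union of boxes of dimension $n$. Item 2 holds with $\eps_0=\sigma^2/2$. Item 3 holds because $\phi(\tilde\xi)\le0$ and $\|\tilde\zeta+\tilde e\|=1$ imply $|\tilde\zeta|\le\sqrt n/(1-\sigma)$. Item 4 follows from the regularity just noted.

Apply \eqref{general} and set $\td(x)=\vartheta(x/\|x\|,\|x\|)/(1+\delta)$. This gives the two inequalities. For the rescaled system, $v$ starts at or below $-\sigma^2$ and is $L$-Lipschitz in time. Hence $\vartheta\ge\min\{T,\sigma^2/(2L)\}$.
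\end{proof}
Since $\td$ is also at most $T$, finitely many regions $\{T_i\le\td<T_{i+1}\}$ with $T_1>0$ cover all non-zero states with $\|x\|\le R$.

\end{document}
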